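\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{A note on compressed sensing guarantees\\ that cannot be made efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em compressed sensing} scheme consists of a measurement matrix and a recovery map, and the map is often shown to exist with no bound on its running time. We determine for which $\ell_p/\ell_q$ guarantees it can always be replaced by an efficient one while keeping the matrix. When $q\ge1$ and $p>1$, convex programming does this. For $\ell_1/\ell_1$ with any factor above $2$, and whenever $q<1$, it is impossible, assuming that some injective function is subexponentially hard to invert. In fact there are matrices with the optimal $O(k\log(n/k))$ rows that allow $\ell_1/\ell_1$ recovery at sparsity $k$, yet for which no polynomial-size circuit recovers even the $0/1$ signals with $\poly(\log k)$ ones. The proof is an unconditional two-way reduction between sparse recovery and function inversion. It also yields schemes whose efficient recovery algorithm is a secret key.
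\end{abstract}

\section{Introduction}

In {\em compressed sensing} \cite{CT05,Don06}, a signal $x\in\R^n$ is to be approximated from $\Phi x$, where $\Phi$ has $m\ll n$ rows. Let $\sigma_k(x)_q$ be the $\ell_q$ distance from $x$ to the nearest $k$-sparse vector. For $0<q\le p<\infty$, we say that $\Phi$ {\em supports} the $\ell_p/\ell_q$ guarantee at sparsity $k$ with factor $C$ if some map $\mathcal R$ satisfies
\begin{equation}\label{eq:guarantee}
\|x-\mathcal R(\Phi x)\|_p\le C k^{\frac1p-\frac1q}\,\sigma_k(x)_q\qquad\text{for all }x\in\R^n .
\end{equation}
A recovery algorithm is {\em efficient} if it achieves \eqref{eq:guarantee} up to an additive $2^{-L}\|x\|_1$ in time polynomial in $L$ and the bit lengths of $\Phi$ and $\Phi x$. For fixed $p=q\le 1$ and fixed $C>1$, the optimal number of rows is $\Theta(k\log(n/k))$ \cite{CDD09,FPRU10}.

Whether $\Phi$ supports a guarantee is a property of its kernel, and the general recovery map of \cite{CDD09} searches over all supports. For $p=q<1$ one can use $\ell_p$ minimization \cite{CS08}, but that problem is NP-hard \cite{GJY11}. Soma and Yoshida \cite{SY16} gave an efficient substitute using $k^{2/p}\log n$ measurements. Morgan and Nelson \cite{MN16} then ordered the guarantees by black-box reductions, under which $\ell_2/\ell_1$ implies $\ell_1/\ell_1$, which implies $\ell_p/\ell_p$ for $p<1$. This gives efficient $\ell_p/\ell_p$ recovery from $O(k\log(n/k))$ measurements. Both works obtain efficiency by asking more of the matrix than the guarantee itself requires. Is that necessary, or does every matrix that supports a guarantee have an efficient recovery algorithm, perhaps with smaller $k$ and larger $C$? For $\ell_2/\ell_1$ it does, by a result of Kashin and Temlyakov \cite{KT07}.

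The hardness results we know of do not answer this question. Those for finding sparse solutions \cite{Nat95} make no promise about the matrix, and those of \cite{TP14} concern checking such a promise. In lower bounds for sparse regression \cite{ZWJ14,GVV24,LMW26} the loss is governed by a restricted condition number, so it is only a constant when that number is bounded. Bounded distance decoding of lattices was recently shown to be NP-hard, under randomized reductions, at every fixed fraction of the minimum distance \cite{KL26}. There the promise is uniqueness of an integer solution, which is much weaker than \eqref{eq:guarantee}.

We show that the answer is negative for $\ell_1/\ell_1$ and everything below it. Consider a 3-CNF formula in which some variables are designated as {\em outputs}. Call it {\em unambiguous} if no two satisfying assignments have the same outputs. To {\em invert} it is to compute each satisfying assignment from its outputs.

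\begin{assumption}\label{asm}
For some $\delta_0>0$ and infinitely many $t$, there is an unambiguous formula of size at most $t$ that no Boolean circuit of size $2^{t^{\delta_0}}$ inverts.
\end{assumption}

This is a worst-case assumption. It holds if subexponentially secure injective one-way functions exist. It also holds if factoring needs circuits of size $2^{t^{\Omega(1)}}$, since a small formula can check that its inputs list the prime factors of its output in order \cite{AKS04}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm} there are constants $b$ and $0<c<1$ such that the following holds for every fixed $\eps>0$. For infinitely many $n$ there are $k=2^{\Theta(\log^c n)}$ and an $m\times n$ integer matrix $\Phi$, with $m=O(k\log(n/k))$ and entries of magnitude at most $\log n$, such that
\begin{enumerate}
\item $\Phi$ supports the $\ell_1/\ell_1$ guarantee at sparsity $k$ with factor $2+\eps$, but
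\item no circuit of size $n^{\log n}$ computes $x$ from $\Phi x$ for all $x\in\{0,1\}^n$ with $\|x\|_0\le\log^bk$.
\end{enumerate}
\end{theorem}

The circuit may depend on $\Phi$ arbitrarily. Since \eqref{eq:guarantee} forces exact recovery of $k$-sparse signals, these matrices admit no efficient algorithm for any guarantee, with any factor, even after an exponential loss in sparsity. An assumption of this kind is needed, because the conclusion says that $x\mapsto\Phi x$ is injective and hard to invert on sparse $0/1$ vectors. Exhaustive search recovers such vectors in quasipolynomial time, so the form of the lower bound cannot be much improved either.

In the construction, the coordinates of $x$ are the possible local views of an algebraically encoded assignment. One block of measurements checks that overlapping views agree, and another reveals the outputs. We prove that the large entries of any kernel vector are close in $\ell_1$ to a combination of true encodings. Different encodings have different outputs, so these entries cannot cancel each other in the second block. They must be canceled by an equal mass of small entries, which is where the factor $2$ comes from.

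Signed weights on local views are the super-assignments of \cite{DKRS03}. Hecht and Safra \cite{HS25} decompose super-assignments into global polynomials when their supports are smaller than the field. We need supports exponentially larger than the field, and we must allow dense real perturbations. Both are handled by folding \cite{GR08} along every axis, which makes each restriction of a view a lossless expander \cite{GUV09,KT22}.

Together with the reduction of \cite{MN16} and a short convexity argument, Theorem~\ref{thm:main} classifies the whole hierarchy.

\begin{corollary}\label{cor:classify}
Fix rationals $0<q\le p$ and $C>1$.
\begin{enumerate}
\item[(a)] Suppose $q\ge1$ and $p>1$, or suppose $p=q=1$ and $C<2$. Then every rational matrix that supports $\ell_p/\ell_q$ at sparsity $k$ with factor $C$ has an efficient $\ell_p/\ell_q$ algorithm at sparsity $\Omega(k)$ with factor $O(1)$.
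\item[(b)] Suppose $q<1$, or suppose $p=q=1$ and $C>2$. Under Assumption~\ref{asm} there are matrices that support $\ell_p/\ell_q$ at sparsity $k$ with factor $C$, but for which no polynomial-size circuits recover all $0/1$ signals with $\poly(\log k)$ ones. If $p\le1$, they have $O(k\log(n/k))$ rows.
\end{enumerate}
\end{corollary}

The only case left open is $p=q=1$ with $C$ exactly $2$. We point out that our matrices are specially constructed, that $k=n^{o(1)}$, and that the optimal row count is reached by padding the signal length. We do not know whether an exponential loss in sparsity can occur when $k=n^{\Omega(1)}$.

\subsection{Finding the algorithm from the matrix}

So far the recovery algorithm could be tailored to $\Phi$. If it is instead given $\Phi$ as input, then hardness of 3SAT is enough. Moreover, an efficient algorithm may exist and still be infeasible to find.

\begin{corollary}\label{cor:find}
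Fix $\eps>0$. Call $\Phi$ {\em good} if it has $O(k\log(n/k))$ rows and supports $\ell_1/\ell_1$ at sparsity $k$ with factor $2+\eps$.
\begin{enumerate}
\item[(a)] Suppose that for some $\delta_0>0$, 3SAT has no randomized algorithm running in time $2^{t^{\delta_0}}$. Then no randomized polynomial-time algorithm, given a good $\Phi$ and $\Phi x$, recovers every $0/1$ signal $x$ with $\poly(\log k)$ ones.
\item[(b)] Suppose that subexponentially secure injective trapdoor functions exist. Then one can sample in polynomial time a matrix $\Phi$ and a key such that, with probability $1-o(1)$, $\Phi$ is good and the key gives an efficient algorithm for its guarantee. Without the key, every polynomial-time algorithm fails with probability $1-o(1)$ on a samplable distribution of $0/1$ signals with $\poly(\log k)$ ones.
\end{enumerate}
\end{corollary}

\section{Main result}

We write $v_S$ for $v$ with its entries outside $S$ set to zero, $\one_S$ for the indicator of $S$, and $\one_f$ for $\one_{\{f\}}$. If $\pi$ is a map on the index set of a vector $\mu$, then $(\pi\mu)(g)=\sum_{\pi(f)=g}\mu(f)$. Logarithms are to base $2$.

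Fix $0<\eps\le1/60$ and $0<\delta<1$. Let $\varphi$ be an unambiguous formula of size at most $t$, where $t$ is sufficiently large in terms of $\eps$ and $\delta$. Set
\begin{gather*}
e=\lceil50/\delta\rceil,\qquad d=3e,\qquad h=\lceil t^{1/e}\rceil,\qquad D=2h,\qquad\eta=D^{-2},\\
n=2^{\lceil t^\delta\rceil},\qquad k=2^{\lceil t^{1/(de)}\rceil},\qquad\kappa=2k+\lceil2k/\eps\rceil,\qquad K=k^2,\qquad s=1+\log K .
\end{gather*}
Let $\F$ be a field of prime order $Q\in[D^5,2D^5]$. Until Theorem~\ref{thm:reduction}, constants in $O(\cdot)$ depend only on $d$. We will use
\[
s^d=O(D),\qquad 2sD^2\le\eta Q,\qquad D\kappa\le\eta K,\qquad D^{49}=o(\log n).
\]

The first fact is the null space property of a random lossless expander \cite{BGIKS08}.

\begin{fact}\label{fact:nsp}
For $M\ge2$, $a\ge 1$ and $0<\theta<1$, one can sample in polynomial time a $0/1$ matrix $\Psi$ with $M$ columns and $O(\theta^{-2}a\log M)$ rows such that, with probability at least $1-1/M$, we have $\|\xi_S\|_1\le\theta\|\xi\|_1$ for all $\xi\in\ker\Psi$ and $|S|\le a$.
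\end{fact}

The second is a form of the axis-parallel low-degree test \cite{BFL91,FGLSS96}. In it and in the next lemma, $V$ is a finite-dimensional vector space over $\F$.

\begin{fact}\label{fact:test}
Let $G,G_1,\dots,G_d:\F^d\to V$, where $G_i$ has degree less than $D$ on every line in direction $i$. If $\gamma=\sum_i\Pr[G\ne G_i]\le2^{-d}/(10D)$, then $\Pr[G\ne\tilde G]\le2\gamma$ for some polynomial $\tilde G$ with individual degrees less than $D$.
\end{fact}

\begin{proof}
We induct on the dimension, using only $Q\ge4dD$. In dimension one take $\tilde G=G_1$. Otherwise, on at least $Q/2\ge D$ of the hyperplanes $z_d=j$, the sum defining $\gamma$ is at most $2\gamma$. By induction each of them carries a polynomial that differs from $G_d$ on at most a $4\gamma$ fraction of its points. Let $\tilde G$ interpolate $D$ of these polynomials. It equals $G_d$ on all but a $4D\gamma$ fraction of the lines in direction $d$. Hence $\beta=\Pr[G\ne\tilde G]\le5D\gamma\le1/4$.

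On a line $\lambda$ in direction $i$, let $\beta_\lambda$ and $\gamma_\lambda$ be the fractions of points where $G$ differs from $\tilde G$ and from $G_i$. Either $G_i=\tilde G$ on $\lambda$, and $\beta_\lambda=\gamma_\lambda$, or else $1-\beta_\lambda\le\gamma_\lambda+D/Q$. In both cases $\beta_\lambda(1-\beta_\lambda)\le\gamma_\lambda+\beta_\lambda D/Q$. The Efron--Stein inequality for the indicator of $G\ne\tilde G$ gives $\beta(1-\beta)\le\gamma+\beta dD/Q$, so $\beta\le2\gamma$.
\end{proof}

The following lemma adapts to folded codes the argument that Kalev and Ta-Shma \cite{KT22} gave for multiplicity codes.

\begin{lemma}\label{lem:window}
Let $\mathcal F$ be a set of at most $K$ univariate polynomials of degree less than $D$ with coefficients in $V$. For $j\in\F$ let $\pi_j(f)=(f(j),\dots,f(j+s-1))$. There are sets $E_f\subset\F$ of size at most $\eta Q$, computable in time $\poly(K,Q,\dim V)$, such that
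\[
f\ne g\ \text{ and }\ \pi_j(f)=\pi_j(g)\quad\Longrightarrow\quad j\in E_f\cup E_g .
\]
Consequently, for uniform $j\in\F$ and every $\mu\in\R^{\mathcal F}$,
\begin{equation}\label{eq:lossless}
\E_j|\pi_j(\mathcal F)|\ge(1-\eta)|\mathcal F|,\qquad\E_j\|\pi_j\mu\|_1\ge(1-2\eta)\|\mu\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Identify $V$ with an extension field of $\F$, which can be built in the stated time \cite{Sho90}. For $G\in V[X,Y_0,\dots,Y_{s-1}]$ write $G[f]=G(X,f(X),\dots,f(X+s-1))$. The $G$ that are multilinear in $Y$ and have degree less than $sD$ in $X$ form a space of dimension $2KsD$. For these, $G[f]$ has fewer than $2sD$ coefficients. So some nonzero $G_0$ in this space has $G_0[f]=0$ for all $f\in\mathcal F$.

As long as $G_a$ involves some $Y_i$, let $i_a$ be the largest such index and let $G_{a+1}$ be the coefficient of $Y_{i_a}$ in $G_a$. The sequence ends with a nonzero polynomial in $X$ alone. Let $a(f)$ be the least $a$ with $G_{a+1}[f]\ne0$. Let $E_f$ consist of all $j$ such that one of $j,\dots,j+D-1$ is a root of $G_{a(f)+1}[f]$. Then $|E_f|\le2sD^2\le\eta Q$.

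Suppose $f\ne g$ and $\pi_j(f)=\pi_j(g)$, with $a=a(f)\le a(g)$. If $a<a(g)$, then $G_{a+1}[f](j)=G_{a+1}[g](j)=0$, so $j\in E_f$. If $a=a(g)$, let $l\ge 0$ be least with $f(j+l)\ne g(j+l)$, so that $s\le l<D$. At $j'=j+l-i_a$, the values substituted for $Y_0,\dots,Y_{i_a-1}$ are the same for $f$ and $g$. Therefore
\[
0=G_a[f](j')-G_a[g](j')=\bigl(f(j+l)-g(j+l)\bigr)\,G_{a+1}[f](j'),
\]
and again $j\in E_f$. Finally, \eqref{eq:lossless} holds because $\pi_j$ is injective on $\{f:j\notin E_f\}$.
\end{proof}

\paragraph{Encoding the formula.} We use a standard arithmetization \cite{BFL91,BS08}. Let $H=\{0,\dots,h-1\}\subset\F$. The {\em extension} of a function on a power of $H$ is the polynomial with individual degrees less than $h$ that agrees with it. After adding variables forced to be $0$, index the variables of $\varphi$ by $H^e$. Write $z\in\F^d$ as $(z^1,z^2,z^3)$ with $z^i\in\F^e$.

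Let $\mathrm{eq}$ and $\chi_{\rm out}$ be the extensions of the indicators of equality and of the output variables. For $\omega\in\{0,1\}^3$, let $\chi_\omega$ be the extension of the indicator that $\varphi$ has the clause ``variable $z^i$ equals $\omega_i$ for some $i$.'' Take unknown polynomials $A_0(z^1),A_1(z^1),A_2(z^2),A_3(z^3)$ with individual degrees less than $h$, and consider the twelve polynomials
\[
A_1(A_1-1),\quad\mathrm{eq}(z^1,z^i)(A_1-A_i)\ \ (i=2,3),\quad\chi_\omega\prod_{i=1}^3(A_i-\omega_i),\quad A_0-\chi_{\rm out}(z^1)A_1 .
\]
They all vanish on $H^d$ exactly when $A_1,A_2,A_3$ are the extension of one satisfying assignment and $A_0$ is the extension of its outputs, padded with zeros.

Let $Z(X)=\prod_{a\in H}(X-a)$. Dividing by $Z$ in one variable at a time shows that a polynomial $R$ with individual degrees less than $D$ vanishes on $H^d$ if and only if
\begin{equation}\label{eq:identity}
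R=\sum_{i=1}^dZ(z_i)W_i ,
\end{equation}
where $W_i$ has degree less than $h$ in each of $z_1,\dots,z_i$ and less than $D$ in the other variables. The $W_i$ are then unique.

A {\em solution} is a tuple $F:\F^d\to\F^r$, with $r=4+12d$, consisting of $A_0,\dots,A_3$ and the $W_i$ for all twelve polynomials. Thus a solution is defined by a degree bound for each component in each variable, and by twelve equations \eqref{eq:identity} on $(z,F(z))$ at each $z$. Solutions correspond bijectively to satisfying assignments. Since $\varphi$ is unambiguous, a solution is determined by its {\em output component} $A_0$.

\paragraph{The matrix.} A {\em cell} is an element $u\in(\F\cup\{*\})^d$. It is a {\em point}, {\em line} or {\em plane} if it has zero, one or two stars. Its {\em box} is the product set whose $i$th factor is $\F$ if $u_i=*$, and $\{u_i,\dots,u_i+s-1\}$ otherwise. A {\em label} of $u$ is a function from its box to $\F^r$ that obeys the degree bounds in the starred variables and satisfies the twelve equations throughout the box. A point, line or plane has at most $Q^{rD^2s^d}=2^{O(D^3\log D)}$ labels. The number of planes is $w=\binom d2Q^{d-2}=O(t^{15})$.

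A {\em flag} is a pair $(u,u')$ in which $u$ is a plane or a line and $u'$ is obtained by replacing one of its stars by some $j\in\F$. Its {\em type} is the position of the stars in $u$ and $u'$. Let $\pi$ restrict labels of $u$ to labels of $u'$. Viewed as a polynomial in the replaced variable, a label has vector coefficients and $\pi$ is the map $\pi_j$. So Lemma~\ref{lem:window} applies to any $K$ labels of $u$.

The {\em main} coordinates of $\R^n$ are the pairs $(u,f)$ with $u$ a plane and $f$ a label of $u$. The remaining coordinates are padding. For a solution $F$, let $x(F)\in\{0,1\}^n$ be the indicator of the $w$ coordinates $(u,F|_u)$. For $v\in\R^n$ and a plane $u$, let $v_u$ be the part of $v$ indexed by the labels of $u$. For a line or point $u$, star its first unstarred coordinates to obtain a plane, and let $v_u$ be the image of that plane's vector under restriction.

Let $\Phi_0v$ be the list of the vectors $\pi v_u-v_{u'}$ over all flags, extended by zeros to length $2^{D^4}$. Partition the coordinates into {\em fibers}: two main coordinates are in the same fiber if they have the same plane and the same output component, and each padding coordinate is a fiber by itself. Let $Pv$ list the sums of $v$ over the fibers. Our matrix is
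\[
\Phi=\begin{pmatrix}\Psi_0\Phi_0\\ \Psi_1P\end{pmatrix},
\]
where $\Psi_0$ and $\Psi_1$ come from Fact~\ref{fact:nsp} with $(a,\theta)=(Q^3k,Q^{-3})$ and $(a,\theta)=(\kappa,\eps)$ respectively. Both have the stated property with probability $1-o(1)$, and we assume that they do.

The next lemma says that taking level sets nearly commutes with restriction, even for a dense vector.

\begin{lemma}\label{lem:level}
Fix a plane or line $u$ and one of its stars. If $\mu$ is a real vector on the labels of $u$ and $\|\mu\|_1\le\eta K\tau_0$, then
\[
\E_j\int_{\tau_0}^\infty\bigl\|\pi_j\one_{\{\mu>\tau\}}-\one_{\{\pi_j\mu>\tau\}}\bigr\|_1\,d\tau\le4\eta\|\mu\|_1 .
\]
\end{lemma}

\begin{proof}
Order the labels by decreasing $|\mu|$. Call the preimages under $\pi_j$ {\em buckets}, and call the first label in a bucket its {\em leader}. A bucket is {\em loaded} if its $\ell_1$ mass exceeds $\tau_0$. At most $\eta K$ buckets are loaded, and the others contribute nothing to the integral.

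Suppose the non-leaders of a bucket have $\ell_1$ mass $\rho$. Their indicators integrate to at most $\rho$, and the sum of the bucket is within $\rho$ of the leader's value. So the bucket contributes at most $2\rho$. The left side is therefore at most $2\sum_fc(f)|\mu(f)|$, where $c(f)$ is the probability that $f$ is a non-leader in a loaded bucket.

An initial segment $\Lambda$ of the order contains $|\Lambda|-|\pi_j(\Lambda)|$ non-leaders. If $|\Lambda|\le K$, then \eqref{eq:lossless} gives $\sum_\Lambda c(f)\le\eta|\Lambda|$. Any set $\Lambda$ of exactly $K$ labels has at most $\eta K+|\Lambda|-|\pi_j(\Lambda)|$ members in loaded buckets, so $\sum_\Lambda c(f)\le2\eta|\Lambda|$. By averaging, this also holds for larger sets. Hence it holds for every initial segment, and summation by parts gives $\sum_fc(f)|\mu(f)|\le2\eta\|\mu\|_1$.
\end{proof}

We next show that nearly consistent lists of labels come from solutions. We treat the lists as an approximate covering space, as in \cite{DM22,GK23}.

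\begin{lemma}\label{lem:lists}
For each point, line and plane $u$, let $L_u$ be a set of at most $K/2$ labels. Define the {\em defect} of a flag to be $\|\pi\one_{L_u}-\one_{L_{u'}}\|_1$, and let $\Delta$ be the sum over types of the average defect. Let $L$ be the set of main coordinates $(u,f)$ with $f\in L_u$. Then there is a set $\mathcal S$ of solutions with
\[
\Bigl\|\one_L-\sum_{F\in\mathcal S}x(F)\Bigr\|_1=O(wD\Delta).
\]
\end{lemma}

\begin{proof}
In a flag $(u,u')$, {\em match} $f\in L_u$ with $f'\in L_{u'}$ if $f$ is the only member of $L_u$ that restricts to $f'$. The number of unmatched members of the two lists is at most three times the defect.

{\em Step 1: moving a label.} Let $o$ and $z$ be points and let $f\in L_o$. Walk from $o$ to $z$ in $d$ steps. Step $i$ goes up to the line in direction $i$ and down to its point with $i$th coordinate $z_i$. Following the matchings from $f$ gives a label $f_z\in L_z$, which is undefined if a match is missing. The map $f\mapsto f_z$ is injective where it is defined.

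Choose $o,z,z'$ independently and uniformly. The {\em grid} consists of the points, lines and planes with $i$th coordinate in $\{o_i,z_i,z_i',*\}$ for every $i$. Their listed labels, joined by the matchings in flags of the grid, form a graph of degree $O(1)$. Call a vertex {\em flawed} if it is unmatched in some flag of the grid that contains its cell. The grid has $O(1)$ flags, each uniform within its type, so the expected number of flawed vertices is $O(\Delta)$. Call $f\in L_o$ {\em safe} if no flawed vertex is within distance $2d$ of it. Let $\gamma(o,f)$ be the probability over $z,z'$ that $f$ is not safe. Then
\begin{equation}\label{eq:safe}
\E_o\sum_{f\in L_o}\gamma(o,f)=O(\Delta).
\end{equation}

Suppose $f$ is safe, and consider the walks to two grid points on a line in direction $i$. We claim that after each step $a\ge i$, the two current labels are matched to the same label of the line in direction $i$ through them. This is clear for $a=i$. Suppose it holds before step $a$, with line label $g$. Then $g$ is matched to a label $g^+$ of the plane with stars at $i$ and $a$. As $g^+$ is not flawed, its restrictions to the grid lines of this plane are all listed. Its restrictions to the two lines used in step $a$ extend the two current labels, so by uniqueness they are the labels that the walks follow. Hence both new point labels are restrictions of $g^+$. They are not flawed, so both are matched to the restriction of $g^+$ to their common line. This proves the claim.

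{\em Step 2: finding a solution.} Fix $o$ and $f\in L_o$ with $\gamma=\gamma(o,f)\le2^{-d}/(10dD)$. For each direction $i$, fix a value $j_i$ of $z_i'$ given which $f$ is safe with probability at least $1-\gamma$. For a line $\lambda$ in direction $i$, move $f$ to the point of $\lambda$ with $i$th coordinate $j_i$, and let $g_\lambda\in L_\lambda$ be its match, if there is one. By the claim, for all but a $\gamma$ fraction of points $z$, the label $g_\lambda$ of the line through $z$ in direction $i$ is defined and restricts to $f_z$.

For offsets $\beta\in\{0,\dots,s-1\}^d$, put $G(z)=(f_z(z+\beta))_\beta$ and $G_i(z)=(g_\lambda(z+\beta))_\beta$, using zero for undefined labels. Fact~\ref{fact:test} gives a polynomial $\tilde G=(F^\beta)_\beta$ that differs from $G$ on at most a $2d\gamma$ fraction of points. In each direction $i$, on all but an $O(\gamma)$ fraction of the lines, $g_\lambda$ is defined and $\tilde G=G_i$ along the whole line. On such a line $F^0$ obeys the degree bounds in $z_i$ and satisfies the twelve equations. Also $F^{\beta+\mathbf e_i}(z)=F^\beta(z+\mathbf e_i)$ there, whenever $\beta$ and $\beta+\mathbf e_i$ are offsets.

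Each of these statements says that certain polynomials of degree $O(D)$ vanish on more than half of $\F^d$. By the Schwartz--Zippel lemma they vanish identically. Thus $F_f=F^0$ is a solution, $F^\beta(z)=F_f(z+\beta)$, and $F_f|_z=f_z$ for all but an $O(\gamma)$ fraction of points $z$.

{\em Step 3: counting.} Let $\mathcal S_o$ consist of the solutions $F_f$ found in Step 2. They are distinct, since $f\mapsto f_z$ is injective. Let $N_{o,z}$ be the number of them with $F_f|_z=f_z$. Every $f\in L_o$ contributes at least $1-O(D)\gamma(o,f)$ to $\E_zN_{o,z}$; this is trivially true of those that Step 2 does not cover. By injectivity,
\[
\Bigl\|\one_{L_z}-\sum_{F\in\mathcal S_o}\one_{F|_z}\Bigr\|_1\le|L_z|+|L_o|-2N_{o,z}.
\]
By \eqref{eq:safe}, the right side has expectation $O(D\Delta)$ over $o$ and $z$. Fix an $o$ attaining this bound, and put $\mathcal S=\mathcal S_o$ and $\mu_u=\one_{L_u}-\sum_{F\in\mathcal S}\one_{F|_u}$. Each $\mu_u$ has support of size at most $K$. So \eqref{eq:lossless} bounds $\|\mu_u\|_1$ by twice the average of $\|\mu_{u'}\|_1$ plus twice the average defect, where $u'$ ranges over the replacements of one star of $u$. Applying this to lines and then to planes shows that $\|\mu_u\|_1$ averages $O(D\Delta)$ over planes.
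\end{proof}

For a family $\mathcal U$ of fibers, write $U$ for its union. A {\em transversal} is a set $T\subseteq U$ with exactly one coordinate in each fiber of $\mathcal U$. The next lemma is the only place where unambiguity is used.

\begin{lemma}\label{lem:transversal}
Every family $\mathcal U$ of at most $\kappa$ fibers has a transversal $T$ such that $\|x(F)_{U\setminus T}\|_1\le w/D$ for every solution $F$. Given an oracle that inverts $\varphi$, one can compute $T$ in time $\poly(n)$.
\end{lemma}

\begin{proof}
Treat each pair of star positions separately, and consider only planes with those positions. Take a cell that has these two stars and $i-2$ extra ones. A {\em candidate} is an $\F$-valued function on its box with degree less than $D$ in each starred variable.

Given at most $K$ candidates, replace the extra stars one at a time, applying Lemma~\ref{lem:window} each time to the set of current restrictions. Call a plane of the cell {\em exceptional} for a candidate if, at some step, the chosen value lies in the set $E$ of its current restriction. At most a $d\eta$ fraction of the planes are exceptional for each candidate. If two distinct candidates agree on a plane, then that plane is exceptional for one of them.

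Call a candidate {\em popular} if, on at least a $2^{i-d}/D$ fraction of the planes of the cell, its restriction is the output component of a fiber in $\mathcal U$. Since $2^{i-d}/D>d\eta$, in any set of at most $K$ popular candidates each member hits a fiber of $\mathcal U$ at a plane that is not exceptional for it. These fibers are distinct. As $\kappa<K$, every cell has at most $\kappa$ popular candidates.

Now take the set of popular candidates of $(*,\dots,*)$. For each one that is the output component of a solution $F$, necessarily unique, and each plane $u$ not exceptional for it, put $(u,F|_u)$ in $T$ if it lies in $U$. No fiber receives two coordinates, so $T$ can be completed to a transversal. A solution with a popular output component meets $U\setminus T$ on at most a $d\eta\le1/D$ fraction of the planes. Any other solution meets $U$ on less than a $1/D$ fraction.

It remains to list the popular candidates. For $i=2$ they are read from $\mathcal U$. A popular candidate with $i+1$ stars has a popular restriction for at least $2^{i-d}Q/D\ge D$ values of one extra star, and any $D$ of these restrictions determine it. So it suffices to try $(Q\kappa)^D\le n$ interpolations per cell. The oracle then supplies the solutions.
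\end{proof}

\begin{lemma}\label{lem:kernel}
Let $v\in\ker\Phi$, and let $\mathcal U$ and $T$ be as in Lemma~\ref{lem:transversal}. For every $S\subseteq U$ with $|S|\le\kappa$,
\begin{equation}\label{eq:kernel}
\|v_{S\setminus T}\|_1\le\eps\|v\|_1,\qquad\|(Pv)_{\mathcal U}\|_1\le\eps\|v\|_1,\qquad\|v_S\|_1\le\|v_{U\setminus S}\|_1+3\eps\|v\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Assume $\|v\|_1=1$, and put $\tau_0=1/(D\kappa)$. Over the cells with given star positions, $\|v_u\|_1$ averages $O(1/w)$. There are $O(wQ^2)$ flags, so the sum over flags of $\|v_u\|_1+\|v_{u'}\|_1$ is $O(Q^2)$. In particular $\|\Phi_0v\|_1=O(Q^2)$. Let $W$ be the set of rows of $\Phi_0$ at which $\pi v_u$ or $v_{u'}$ exceeds $\tau_0$. Then $|W|=O(Q^2D\kappa)$, which is at most $Q^3k$. Since $\Phi_0v\in\ker\Psi_0$, we get $\|(\Phi_0v)_W\|_1=O(1/Q)$.

For $\tau\ge\tau_0$ take the lists $L_u=\{v_u>\tau\}$, which have size at most $D\kappa\le\eta K$. Let $L(\tau)$, $\Delta(\tau)$ and $\mathcal S(\tau)$ be as in Lemma~\ref{lem:lists}. The defect of a flag is at most
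\[
\|\pi\one_{\{v_u>\tau\}}-\one_{\{\pi v_u>\tau\}}\|_1+\|\one_{\{\pi v_u>\tau\}}-\one_{\{v_{u'}>\tau\}}\|_1 .
\]
Integrate over $\tau\ge\tau_0$. By Lemma~\ref{lem:level}, the first term averages $O(\eta/w)$ over each type. The second term, summed over all flags, is at most $\|(\Phi_0v)_W\|_1$, and each type has at least $w$ flags. Hence $\int_{\tau_0}^\infty\Delta(\tau)\,d\tau=O(\eta/w)$.

The set $U\setminus T$ contains only main coordinates. Lemmas~\ref{lem:lists} and~\ref{lem:transversal} give
\[
|L(\tau)\cap(U\setminus T)|\le\frac wD|\mathcal S(\tau)|+O(wD\Delta(\tau))\le\frac{|L(\tau)|}D+O(wD\Delta(\tau)).
\]
Integrating, $\sum_{i\in U\setminus T}\max(v_i-\tau_0,0)\le1/D+O(D\eta)=O(1/D)$. The same holds for $-v$. So $\|v_{S\setminus T}\|_1\le\kappa\tau_0+O(1/D)\le\eps$, which is the first inequality.

The second holds because $Pv\in\ker\Psi_1$ and $\|Pv\|_1\le1$. The third follows from the first two and
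\[
\|v_{S\cap T}\|_1\le\|(Pv)_{\mathcal U}\|_1+\|v_{U\setminus T}\|_1\le\|(Pv)_{\mathcal U}\|_1+\|v_{S\setminus T}\|_1+\|v_{U\setminus S}\|_1 .\qedhere
\]
\end{proof}

Lemma~\ref{lem:kernel} lets us repair the output of $\ell_1$ minimization by moving the mass of each heavy fiber onto the transversal.

\begin{lemma}\label{lem:step}
Given $\Phi x$ and an oracle that inverts $\varphi$, one can compute in polynomial time a vector $\hat x$ with $\|x-\hat x\|_1\le2\sigma_{2k}(x)_1+15\eps\|x\|_1$.
\end{lemma}

\begin{proof}
Let $x'$ minimize $\|x'\|_1$ subject to $\Phi x'=\Phi x$. Let $B$ hold its $\lceil2k/\eps\rceil$ largest coordinates in magnitude. Let $\mathcal U$ hold the $\lceil2k/\eps\rceil$ fibers on which it has the most $\ell_1$ mass, and let $T$ be given by Lemma~\ref{lem:transversal}. Define $\hat x$ to be zero outside $U$ and to agree with $x'_B$ on $U\setminus T$. Choose its entries on $T$ so that $(P\hat x)_{\mathcal U}=(Px')_{\mathcal U}$.

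For the analysis assume $\|x\|_1=1$. Then $v=x-x'$ lies in $\ker\Phi$ and $\|v\|_1\le2$. Each coordinate outside $B$, and each fiber outside $\mathcal U$, carries at most $\eps/(2k)$ of the mass of $x'$. Let $A$ hold the $2k$ largest coordinates of $x$. The first two inequalities of \eqref{eq:kernel} give
\begin{align*}
\|(x-\hat x)_{U\setminus T}\|_1&\le\|x_{U\setminus A}\|_1+\|v_{(A\cup B)\cap(U\setminus T)}\|_1+\|x'_{A\setminus B}\|_1\le\|x_{U\setminus A}\|_1+3\eps,\\
\|(x-\hat x)_T\|_1&\le\|(x-\hat x)_{U\setminus T}\|_1+\|(Pv)_{\mathcal U}\|_1\le\|x_{U\setminus A}\|_1+5\eps .
\end{align*}
Now let $S=A\setminus U$, and let $U'$ be the union of the fibers that meet $S$. It is disjoint from $U$, and $\|x'_{U'}\|_1\le\eps$. The third inequality of \eqref{eq:kernel}, applied to these fibers, gives
\[
\|x_S\|_1\le\|x'_S\|_1+\|v_{U'\setminus S}\|_1+6\eps\le\|x_{U^c\setminus A}\|_1+7\eps .
\]
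So the error outside $U$ is at most $2\|x_{U^c\setminus A}\|_1+7\eps$. Adding the three errors proves the lemma.
\end{proof}

We can now state the reduction in full. It uses no hardness assumption.

\begin{theorem}\label{thm:reduction}
From $\varphi$ one can sample in time $\poly(n)$ an integer matrix $\Phi$ with $O(\eps^{-3}k\log(n/k))$ rows and entries of magnitude at most $\log n$, for which the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] $\Phi$ supports the $\ell_1/\ell_1$ guarantee at sparsity $k$ with factor $2+150\eps$.
\item[(ii)] With an oracle that inverts $\varphi$, this guarantee is achieved efficiently.
\item[(iii)] Each satisfying assignment has a signal $x\in\{0,1\}^n$ with $\|x\|_0\le\log^{16de}k$ such that, in time $\poly(n)$, one can compute $x$ from the assignment, the assignment from $x$, and $\Phi x$ from the outputs alone.
\end{enumerate}
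\end{theorem}

\begin{proof}
The labels can be enumerated in time $\poly(n)$. The matrix $\Psi_0$ has $O(Q^9kD^4)=O(kD^{49})$ rows, and $\Psi_1$ has $O(\eps^{-2}\kappa\log n)$ rows. Since $\log k$ and $D^{49}$ are $o(\log n)$, this gives the stated count. Each column of $\Phi_0$ has $\ell_1$ norm $O(Q^2)=o(\log n)$, which bounds the entries.

Let $\sigma=\sigma_k(x)_1$ and $x_0=0$. Given a $k$-sparse $x_i$, apply Lemma~\ref{lem:step} to $x-x_i$ and add $x_i$ to the result. Since $\sigma_{2k}(x-x_i)_1\le\sigma$, we obtain $\hat x_i$ with
\[
\|x-\hat x_i\|_1\le2\sigma+15\eps\|x-x_i\|_1 .
\]
Let $x_{i+1}$ keep the $k$ largest entries of $\hat x_i$. Then
\[
\|x-x_{i+1}\|_1\le2\|x-\hat x_i\|_1+\sigma\le5\sigma+\tfrac12\|x-x_i\|_1 .
\]
Hence $\|x-x_i\|_1\le10\sigma+2^{-i}\|x\|_1$ and $\|x-\hat x_i\|_1\le(2+150\eps)\sigma+2^{-i}\|x\|_1$. The sequence $\hat x_i$ depends only on $\Phi x$, so taking a limit point defines a map that proves (i). Stopping at $i=L$ proves (ii). If we use basic solutions of the linear programs, bit lengths grow only additively from round to round.

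For (iii), take $x=x(F)$ for the corresponding solution $F$. It has $w=O(t^{15})$ ones, and every value of $F$ can be read from it. We have $\Phi_0x(F)=0$, and $Px(F)$ is determined by $A_0$, the extension of the outputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:reduction} to the formulas of Assumption~\ref{asm}, with $\delta=\delta_0/3$ and with $\eps$ rescaled, and fix a successful sample of $\Phi$. By (iii), a recovery circuit of size $n^{\log n}$ would give a circuit of size $2^{O(t^{2\delta})}<2^{t^{\delta_0}}$ that inverts $\varphi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:find}]
For (a), Valiant and Vazirani \cite{VV86} reduce 3SAT in randomized polynomial time to formulas with at most one satisfying assignment. Such a formula is unambiguous with no outputs. By (iii) we can compute $\Phi x$, run the supposed algorithm, and verify the assignment that it yields. For small enough $\delta$ this contradicts the hypothesis.

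For (b), let $\varphi$ describe the evaluation circuit of the trapdoor function. The trapdoor implements the oracle in (ii). Let the signal encode a uniformly random input. By (iii), recovering it inverts the function in time $2^{O(t^\delta)}$. For small enough $\delta$ this succeeds with probability $o(1)$.
\end{proof}

It remains to treat the other guarantees. Note that \eqref{eq:guarantee} forces $\mathcal R(0)=0$, and hence
\begin{equation}\label{eq:null}
\|v\|_p\le Ck^{\frac1p-\frac1q}\sigma_k(v)_q\qquad\text{for all }v\in\ker\Phi .
\end{equation}
We also use Stechkin's inequality $\sigma_{i+j}(v)_\beta\le j^{1/\beta-1/\alpha}\sigma_i(v)_\alpha$ for $0<\alpha\le\beta$ \cite[Proposition 2.3]{FR13}.

\begin{proof}[Proof of Corollary~\ref{cor:classify}]
(a) If $p=q=1$ and $C<2$, then \eqref{eq:null} is the stable null space property with constant $C-1<1$. So $\ell_1$ minimization achieves the factor $2C/(2-C)$ \cite[Theorem 4.12]{FR13}.

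For $q\ge1$ and $p>1$ we extend the argument of \cite{KT07}. Put $\theta=k^{1-1/q}$ and $k'=\lfloor k(4C)^{-p/(p-1)}\rfloor$. Minimize $\|f\|_1+2\theta\|g\|_q$ subject to $\Phi(f+g)=\Phi x$, and output $f+g$. Let $v=f+g-x$, let $S$ hold the $k'$ largest coordinates of $x$, and let $\sigma=\sigma_{k'}(x)_q$. Comparing with the feasible pair $(x_S,x_{S^c})$, and using $\|g_S\|_1\le\theta\|g\|_q$, gives
\[
\|f_{S^c}\|_1+\theta\|g\|_q\le\|v_S\|_1+2\theta\sigma .
\]
By Stechkin's inequality, $\sigma_k(v)_q\le2\|f_{S^c}\|_1/\theta+\|g\|_q+\sigma\le2\|v_S\|_1/\theta+5\sigma$. Then \eqref{eq:null} and H\"older's inequality give
\[
\|v\|_p\le2C(k'/k)^{1-\frac1p}\|v\|_p+5Ck^{\frac1p-\frac1q}\sigma .
\]
The first term on the right is at most $\|v\|_p/2$, so we obtain the factor $10C$ at sparsity $k'$. Solving the convex program only to within $\zeta$ of its optimum adds $O(\zeta)$ to the error, so the algorithm is efficient.

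(b) The case $p=q=1$ is Theorem~\ref{thm:main}. For $q<1$ take the same matrices, with factor $3$. We show that they support $\ell_p/\ell_q$ at some sparsity $k'\le k/4$ with $k'=k^{\Omega(1)}$, and with $k'=\Omega(k)$ if $p\le1$.

Let $x'$ minimize $\sigma_{k'}(x')_q$ subject to $\Phi x'=\Phi x$. Put $v=x-x'$ and $\sigma=\sigma_{k'}(x)_q$. Then $\sigma_{2k'}(v)_q\le2^{1/q}\sigma$, so
\[
\|v\|_1\le3\sigma_k(v)_1=O\bigl(k^{1-\frac1q}\sigma\bigr).
\]
If $p>1$, output $x'$ and take $k'$ to be a small multiple of $k^{1-q}$. Then $\|v\|_p\le\|v\|_1\le(k')^{-1/q}\sigma$, which suffices.

If $p\le1$, let $\hat x$ keep the $2k'$ largest entries of $x'$. The proof of \cite[Theorem 7]{MN16} shows that $\|x-\hat x\|_p^p\le\sigma_{2k'}(x)_p^p+3(2k')^{1-p}\|v\|_1^p$. By Stechkin's inequality,
\[
\|x-\hat x\|_p^p\le\Bigl(1+O\bigl((k'/k)^{\frac pq-p}\bigr)\Bigr)(k')^{1-\frac pq}\sigma^p .
\]
Taking $k'$ to be a small multiple of $k$ gives the factor $C$.
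\end{proof}

\end{document}
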